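# Exact Gramian Tensor Decomposition by Trace Minimization Beyond the Catalecticant Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Skau and Szanto relaxed the Gramian decomposition of a symmetric tensor of order $2d$ to a trace minimization problem, and proved optimality under a subresultant condition. We show that, for fixed $d\ge3$ and random points in the unit ball of $\mathbb R^n$, the same relaxation is exact with probability tending to one for up to $(\rho_d-o(1))\binom{n+d}{d}$ points. Here $\rho_d>1$ is explicit and $\rho_d\sim2^{d-1}(\pi d)^{-1/4}$. We also show that the subresultant condition is necessary for generic optimality, so that no statement about all generic points can reach this range.

## 1. Introduction

### 1.1. Background

Let $R_m$ be the space of real polynomials of degree at most $m$ in $n$ variables, and let $\mathcal F_m$ be the space of forms of degree $m$. A symmetric tensor of order $2d$ and dimension $n+1$ corresponds to some $p\in R_{2d}$. We study its *Gramian decompositions*
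$$p=\sum_{i=1}^r\lambda_i(1+\langle z_i,x\rangle)^{2d},\qquad \lambda_i>0,\quad z_i\in\mathbb R^n.$$
Put $L_0(f)=\sum_i\lambda_if(z_i)$ and $M_m=[L_0(x^{\alpha+\beta})]_{|\alpha|,|\beta|\le m}$. Knowing $p$ amounts to knowing the catalecticant matrix $M_d$, which has size $\binom{n+d}d$.

**Definition 1** ([1]). The problem $(\mathcal P)$ is to minimize the trace over all positive semidefinite moment matrices of order $d+1$ that extend $M_d$. We call $(\mathcal P)$ *exact* if $M_{d+1}$ is its only optimal solution.

Let $h_1,\dots,h_t$ be the degree $d$ parts of a basis of $\operatorname{Ker}M_d$. The main theorem of Skau and Szanto [1, Section 5] says that $M_{d+1}$ is optimal when $M_d$ has rank $r$ and
$$\langle h_1,\dots,h_t\rangle_{2d+1}=\mathcal F_{2d+1}.\tag{S}$$
They list triples $(n,d,r)$ for which generic forms satisfy (S). For fixed $d\ge2$ and large $n$, these include no rank above $\binom{n+d-1}{d-1}$, and up to that rank no extension is needed. Their stated goal is to cover all $r\le\binom{n+d}d-n+1$. Our main result reaches and passes this goal for random points.

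**Theorem 2.** *Fix $d\ge3$, put*
$$D=\binom{2d+2}{d+1}-2(d+1)^2-2,\qquad \rho_d=\frac14\sqrt{\frac{dD}{d+1}},$$
*and fix $0<\rho<\rho_d$. Let $r\le\rho\binom{n+d}d$, and let $z_1,\dots,z_r$ be independent and uniform in the unit ball of $\mathbb R^n$. With probability tending to one as $n\to\infty$, the problem $(\mathcal P)$ is exact for all positive weights simultaneously.*

| order $2d$ | 6 | 8 | 10 | 12 | 20 |
|---|---|---|---|---|---|
| $\rho_d$, rounded down | 1.29 | 3.16 | 6.65 | 13.3 | 200 |

We prove two further results.

- In this range, at most two trace minimizations recover the points and weights, even when $M_d$ is positive definite (Corollary 11).
- For every $(n,d,r)$, generic optimality is equivalent to (S) holding generically (Theorem 12). For $d\ge2$ and large $n$, the goal of [1] is therefore false as a statement about all generic points.

### 1.2. Related Work

The moment approach rests on the flat extension theorem [2] and its application to tensors [3]. For generic tensors of order four, Shi, Lindberg and Kileel [4] find the extension by linear algebra when $r\le2n+1$, and conjecture a range quadratic in $n$. The ideal generated by $\operatorname{Ker}M_d$ is studied in [5]. Generic ranks of order $n^d$ are reached by the linear section method [6], and by the semidefinite method of Kang and Yang [7], whose bound is at most $\frac12\binom{n+d}d$. All these guarantees need $M_d$ to be singular.

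Random overcomplete tensors are decomposed by sum of squares and spectral methods in [8, 9, 10]. The recent preprint [11] treats ranks above the spectral threshold, including even orders, so we claim no priority for crossing that threshold by some algorithm. Our subject is the exactness of the single program $(\mathcal P)$, which extends the moments by one step and has a fixed objective.

Several ideas in our proof come from this literature. Squaring a contraction of the tensor and rearranging the cross terms is the method of Ge and Ma [8]. Corrections to exact dual certificates appear, for tensors of order three, in [12, 13]. Our diagrams are Gaussian versions of graph matrices [14]. Their norm bound follows [15], and their near orthogonality is in the spirit of [16]. The explicit constant relies on the sharp matrix inequalities of [17, 18].

## 2. Preliminaries

Until the end of Section 5 we fix $d\ge3$ and put $k=d+1$ and $r=\lfloor\rho\binom{n+d}d\rfloor\asymp n^d$. Smaller $r$ will follow by monotonicity.

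**Tensors.** Let $T_m=(\mathbb R^n)^{\otimes m}$, and call its factors *legs*. Splitting the legs into rows and columns turns a tensor into a matrix. We write $\|\cdot\|$ for the Euclidean (Frobenius) norm and $\|\cdot\|_{\rm op}$ for the operator norm. Forms are identified with symmetric tensors. We put $q_X(x)=\langle X,x^{\otimes m}\rangle$ and $\omega=|x|^2$.

Let $\mathsf S$ and $\Pi$ be the orthogonal projections onto the symmetric tensors and onto the harmonic (symmetric and traceless) tensors. The difference $\mathsf S-\Pi$ has rank at most $n^{m-2}$. The classical formula for harmonic projection gives
$$\Pi X=\mathsf SX+\sum_{l\ge1}O(n^{-l})\,\mathsf S(I^{\otimes l}\otimes\operatorname{tr}^l\mathsf SX),\qquad
\|(\mathsf S-\Pi)X\|\le Cn^{-1/2}\max_{t\ne t'}\|\operatorname{tr}_{tt'}X\|.\tag{1}$$

**Probability.** We write $X\prec y$, or $X=O_\prec(y)$, if $\mathbb P(\|X\|>n^\eta y)\le n^{-K}$ for all fixed $\eta,K>0$ and large $n$. For a Gaussian polynomial of bounded degree with values in a normed space, hypercontractivity shows that this is equivalent to a bound $n^{o(1)}y$ on its $L^2$ norm, or on any fixed higher $L^p$ norm. Colons denote Wick products [19].

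We use three known inequalities for matrices of size polynomial in $n$.

**(T1)** *Matrix Chernoff* [20], with truncation. If the vectors $y_1,\dots,y_r$ are independent Gaussian polynomials of bounded degree and $\|y_i\|\prec a$, then the matrix with these columns satisfies
$$\|[y_i]\|_{\rm op}^2\prec a^2+\Big\|\sum_i\mathbb Ey_iy_i^T\Big\|_{\rm op}.$$

**(T2)** *Noncommutative Khintchine* (see [15]). For independent standard Gaussians $\gamma_a$, the $L^p$ norm of $\|\sum_a\gamma_aA_a\|_{\rm op}$ is at most $C\sqrt{p+\log n}$ times the larger of the operator norms of the block row and the block column formed by the $A_a$.

**(T3)** Let $X=\sum_iX_i$ have independent centered summands. Put $\sigma_1^2=\|\mathbb EX^TX\|_{\rm op}$, $\sigma_2^2=\|\mathbb EXX^T\|_{\rm op}$, $\sigma=\max(\sigma_1,\sigma_2)$ and $\bar R^2=\mathbb E\max_i\|X_i\|_{\rm op}^2$. Let $\kappa^2$ be the operator norm of the covariance matrix of the entries of $X$. Then
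$$\mathbb E\big(\|X\|_{\rm op}-\sigma_1-\sigma_2\big)_+\le C\big(\kappa^{1/2}\sigma^{1/2}+\bar R^{1/6}\sigma^{5/6}+\bar R\big)\log^4n.$$
For Gaussian $X$ this is the norm bound of [17] combined with Gaussian concentration. When $\bar R\log^3n\le\sigma$, the universality theorem for unbounded summands [18, §2.2.1] transfers it to general $X$. Otherwise it follows from the matrix Rosenthal bound $\mathbb E\|X\|_{\rm op}\le C(\sigma\sqrt{\log n}+\bar R\log n)$.

**The points.** Take independent standard Gaussians $\gamma_{ia}$ for $i\le r$ and $a\le n+2$, and set
$$g_i=n^{-1/2}(\gamma_{i1},\dots,\gamma_{in}),\qquad\zeta_i=(\gamma_{i,n+1}^2+\gamma_{i,n+2}^2)/n,\qquad s_i=|g_i|^2+\zeta_i.$$
Then $z_i=g_i/\sqrt{s_i}$ is uniform in the ball, $\zeta_i\prec n^{-1}$, and $s_i=1+O_\prec(n^{-1/2})$.

Let $v_i^m=\Pi g_i^{\otimes m}=\Pi\,{:}g_i^{\otimes m}{:}$ and $H_m=[v_1^m,\dots,v_r^m]$. We have
$$\mathbb Ev_i^m(v_i^m)^T=m!\,n^{-m}\Pi,\qquad\|v_i^m\|^2=(1+O(1/n))|g_i|^{2m}.$$
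We write $\nabla^\perp f(g_i)$ for the component of $\nabla f(g_i)$ orthogonal to $g_i$.

**Lemma 3.**

(a) $\|H_m\|_{\rm op}^2\prec1+n^{d-m}$.

(b) $\|H_m^TH_m-I\|_{\rm op}\prec n^{-1/2}$ *for $m\ge k$.*

(c) $\|[g_i^{\otimes m}]\|_{\rm op}\prec1$ *for $m\ge2d-1$, and* $\|[g_i^{\otimes(2k-1)}]-H_{2k-1}\|_{\rm op}\prec n^{-1/2}$.

(d) *Uniformly for $f$ in the column span of $H_k$, we have* $|\nabla^\perp f(g_i)|\prec n^{-1/2}\|f\|$.

*Proof.* Parts (a) and (c) follow from (T1). For (c), the second moment matrix of $g_i^{\otimes m}$ is $n^{-m}$ times a sum of pairings, so it has norm $O(n^{-\lceil m/2\rceil})$. Also $g_i^{\otimes m}-v_i^m=O_\prec(n^{-1/2})$.

In (b) the diagonal is clear. The off-diagonal part is four times the average, over all $\mathcal I\subseteq[r]$, of its $\mathcal I\times\mathcal I^c$ block. Given the points outside $\mathcal I$, the rows of this block are independent. They have norm $\prec n^{-1/2}$, and their second moments sum to a matrix of norm $\prec rn^{-m}\|H_m\|_{\rm op}^2\prec n^{-1}$. Apply (T1).

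For (d), symmetry gives $\nabla^\perp v_i^k(g_i)=0$. Given $g_i$, the vectors $\nabla^\perp v_l^k(g_i)$ with $l\ne i$ are independent, with second moments at most $C|g_i|^{2d}n^{-k}I$. Apply (T1) and (b). ∎

For $m\ge k$, let $\phi_i^m$ be the columns of $H_m(H_m^TH_m)^{-1}$. These harmonic forms satisfy $\phi_i^m(g_j)=\delta_{ij}$. Let $E$ be the orthogonal projection onto their span. Then $P=\Pi-E$ projects onto the harmonic forms vanishing at all the $g_i$. A subscript, as in $E_A$, names the legs on which a projection acts. An omitted superscript on $v_i$ or $\phi_i$ means $k$.

## 3. Certificate of Optimality

A feasible point of $(\mathcal P)$ is a functional $L$ on $R_{2k}$ that agrees with $L_0$ on $R_{2d}$ and is nonnegative on squares. Minimizing the trace is equivalent to minimizing $L(\theta)$, where $\theta=k!\sum_{|\alpha|=k}x^{2\alpha}$. Define
$$U=\{f\in\mathcal F_k:\text{ there is }f'\in\mathcal F_{k-2}\text{ with }f(z_i)=f'(z_i)\text{ for all }i\}.$$
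The following is a strict version of the sum of squares criterion in [1, Theorem 12].

**Proposition 4.** *Let $f_1,f_2,\ldots$ be finitely many elements of $U$ whose products $f_af_b$ span $\mathcal F_{2k}$. If $\theta=\sum A_{ab}f_af_b$ with $A$ positive definite, then $(\mathcal P)$ is exact for all positive weights.*

*Proof.* The polynomials $u_a=f_a-f_a'$ vanish at the points, and $u_au_b-f_af_b\in R_{2d}$. Every feasible $L$ therefore satisfies
$$L(\theta)-L_0(\theta)=\sum A_{ab}L(u_au_b)\ge0.$$
Equality forces $L(u_a^2)=0$, and hence $L(u_aR_k)=0$. Then $L-L_0$ annihilates all $f_af_b$ and all $f_a\mathcal F_{k-1}$. The former span $\mathcal F_{2k}$. Differentiating this spanning relation shows that the latter span $\mathcal F_{2k-1}$. Thus $L=L_0$. ∎

Deleting points enlarges $U$, so the hypothesis passes to subsets. This justifies our choice of $r$.

The condition defining $U$ can be written $f(g_i)=s_if'(g_i)$. Hence $U$ contains the range of $P$ and all coordinates of
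$$J(x)=\omega\,x^{\otimes(k-2)}+\sum_i\zeta_i\phi_i(x)\,g_i^{\otimes(k-2)},\qquad F(x)=\sum_is_i\phi_i(x)\,v_i^{k-2}.$$
We will use two approximate representations of $\omega^k$. One is $\|J\|^2$. The other is $\|F\|^2+q_{P-PWP}$, where the matrix $W$ cancels the cross terms of $\|F\|^2$. It remains to prove $\|PWP\|_{\rm op}<1$ and to correct the errors without losing positivity.

## 4. Diagram Estimates

A *diagram* $\Gamma$ has numbered legs and finitely many vertices, each carrying at least one half-edge. Some half-edges are marked $n+1$ or $n+2$, and each vertex has an even number of unmarked ones. The unmarked half-edges and the legs are partitioned into *blocks* of even size. The *excess* of $\Gamma$ is the sum of $|b|/2-1$ over its blocks $b$.

If there are $n_V$ vertices and $n_B$ blocks, set
$$X_\Gamma=r^{-n_V/2}n^{-n_B/2}\sum_{\iota,\alpha}\ {:}\prod_{\text{half-edges }h}\gamma_{\iota(h),\alpha(h)}{:}\ \bigotimes_{\text{legs }t}\mathbf e_{\alpha(t)}.$$
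Here $\iota$ labels the vertices injectively by $[r]$, and $\alpha$ labels the blocks by $[n]$. On a marked half-edge, $\alpha$ equals the mark. Let $X_\Gamma^{\nu,j}$ be the part of the sum in which the vertex $\nu$ has label $j$.

A tensor is *$\chi$-polynomial* if it is a linear combination of diagrams of bounded size and excess at most $\chi$. The coefficients are deterministic and may depend on $n$. A tensor is *$\chi$-tame* if it is $O_\prec(n^C)$ for some $C$ and, for every $K$, it lies within $O_\prec(n^{-K})$ of a $\chi$-polynomial tensor. The diagrams of a tame tensor are those of a sufficiently accurate approximation.

Two observations give the tameness of all tensors below.

- A polynomial tensor of bounded degree is $0$-polynomial if it is $O(n)$-equivariant and invariant under permutations and individual sign changes of the points. To see this, expand it in Wick monomials and recall that $O(n)$-invariant tensors are spanned by pairings. Allowing $s_i^{-1}$ and $(H_m^TH_m)^{-1}$, $m\ge k$, in such expressions gives $0$-tame tensors, by Neumann series and Lemma 3(b).
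- A contraction of a $0$-tame tensor with a $\chi$-tame tensor is $\chi$-tame. Indeed, each contraction of legs, or of half-edges in the Wick product formula, deletes two elements and merges their blocks. This cannot increase the excess.

**Lemma 5.** *We have $\mathbb E\|X_\Gamma\|^2\asymp1$ and $X_\Gamma^{\nu,j}=O_\prec(r^{-1/2})$. Nonisomorphic diagrams satisfy $\mathbb E\langle X_\Gamma,X_{\Gamma'}\rangle=O(n^{-1/2})$. Consequently, a $\chi$-polynomial tensor of norm $\prec y$ has coefficients $\prec y$.*

*Proof.* By Wick's formula, the inner product is a sum over bijections of half-edges that respect vertices and marks. Each bijection gives two block partitions $\pi,\pi'$ of one set, and contributes
$$(1+o(1))\,n^{|\pi\vee\pi'|-(|\pi|+|\pi'|)/2}.$$
The exponent is zero if $\pi=\pi'$, and at most $-1/2$ otherwise. Fixing a vertex label removes one factor $r$ from the count. ∎

**Lemma 6.** *Color the row legs and the column legs with two colors. Then*
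$$\|X_\Gamma\|_{\rm op}\prec\max r^{-a/2}n^{-b/2}.$$
*The maximum is over extensions of the coloring to the half-edges, and $a$ and $b$ count the vertices and blocks containing both colors. The bound remains valid if the labelings $\iota$ are restricted. For $X_\Gamma^{\nu,j}$ it holds with $\nu$ always counted in $a$.*

*Proof.* Suppose there are $m$ half-edges, and write $\gamma=m^{-1/2}\sum_{t\le m}\gamma^{(t)}$ with independent Gaussian arrays. A Wick monomial is $m^{m/2}$ times the conditional expectation, given $\gamma$, of the monomial whose $t$-th factor is taken from $\gamma^{(t)}$. By Jensen's inequality and $m$ applications of (T2), it suffices to bound the flattenings of the coefficient tensor. There is one flattening for each coloring.

The entries are nonnegative, so dropping the restrictions on $\iota$, including injectivity, can only increase the norm. The flattening is then a tensor product with one factor for each vertex and each block. A factor containing both colors has norm $1$, as does a vertex with a fixed label. Any other factor has norm $\sqrt r$ or $\sqrt n$, respectively. ∎

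A leg is *attached* to $\nu$ if it forms a block of size two with a half-edge of $\nu$. A set of legs is *concentrated* if all of them are attached to one vertex. A *two-leg block* is a block consisting of exactly two legs. We call a diagram with $2k$ legs

- *pointed* if some $2k-1$ of its legs are concentrated;
- *spread* if it has a two-leg block, or two vertices each having at least two attached legs.

For a diagram with $2m$ legs, pair up the elements of each block and the unmarked half-edges of each vertex. Following the pairs joins the legs by $m$ disjoint *trails*. A split of the legs is *admissible* if it separates the two ends of every trail.

**Corollary 7.** *For a diagram with $2m$ legs and excess at most $\chi$, every admissible split gives*
$$\|X_\Gamma\|_{\rm op}\prec r^{-1/2}+n^{-(m-\chi)/2}.$$
*If $m=k$, $\chi=0$ and $\Gamma$ is spread, the trails can be chosen so that every admissible split gives $\|X_\Gamma\|_{\rm op}\prec n^{-k/2}$. If $m=k$ and $\Gamma$ is not pointed, every choice of trails has an admissible split with neither side concentrated.*

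*Proof.* Each trail changes color. If $a=0$, this gives $m$ disjoint pairs inside blocks containing both colors, so $b\ge m-\chi$.

Suppose $\Gamma$ is spread. If it has a two-leg block, then $b\ge1$ always. Otherwise, at each of the two given vertices, pair the half-edges of two attached legs. Then $a=1$ forces $b\ge1$. The second bound follows because $rn\asymp n^k$ and $r^2\ge n^k$.

Finally, suppose that one side is attached to $\nu$. Since $\Gamma$ is not pointed, two legs on the other side are not attached to $\nu$. Exchange the ends of the trail through one of them. Now each side has a leg attached to $\nu$ and a leg that is not. ∎

**Lemma 8.** *Let $A$ be a set of $m\ge k$ legs.*

(a) *If $A$ contains no two-leg block, then $(\mathsf S_A-\Pi_A)X_\Gamma=O_\prec(n^{-1/2})$.*

(b) *Up to $O_\prec(n^{-1/2})$, the tensor $E_AX_\Gamma$ equals $X_\Gamma$ if $A$ is concentrated, and equals zero otherwise.*

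*Proof.* Contracting two elements of a diagram produces a free sum over $[n]$ only when they form a block. Otherwise the number of blocks does not increase, and the count in Lemma 5 gives the same norm bound as before. Together with (1), this proves (a).

Suppose $A$ is not concentrated. By Lemma 3(b), it suffices to show
$$\sum_j\|\langle v_j^m,X_\Gamma\rangle_A\|^2\prec n^{-1}.$$
Write $X_\Gamma=\mathbb E_jX_\Gamma+\sum_\nu X_\Gamma^{\nu,j}$, where $\mathbb E_j$ averages over the Gaussians of point $j$. The first term is independent of $v_j^m$, so its total contribution is $\prec rn^{-m}$.

For each other term, use $v_j^m=g_j^{\otimes m}+O_\prec(n^{-1/2})$ and choose $t\in A$ not attached to $\nu$. Contract the leg $t$ with $\sqrt n\,g_j$. By the product formula, $t$ either becomes a half-edge of $\nu$ or is contracted with an existing one. No free sum arises, so the result has norm $\prec r^{-1/2}$. Contraction with $g_j^{\otimes m}$ thus has norm $\prec(rn)^{-1/2}$, as required.

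Now suppose $A$ is attached to $\nu$. Then $X_\Gamma=\sum_j{:}g_j^{\otimes m}\otimes Y_j{:}$ for suitable $Y_j$. The tensor $\sum_j({:}g_j^{\otimes m}{:})\otimes Y_j$ differs from this by terms with $l\ge1$ Wick contractions. Such a term has $l$ fewer blocks, so its norm is $\prec n^{-l/2}$. The only exception occurs when $\nu$ loses all its half-edges. In that case $l=m$, and the norm is $\prec r^{1/2}n^{-m/2}\prec n^{-1/2}$. Applying $\Pi_A$ and part (a) shows that $X_\Gamma$ is within $O_\prec(n^{-1/2})$ of $\sum_jv_j^m\otimes Y_j$, which is in the range of $E_A$. ∎

## 5. Sufficient Conditions for Optimality

### 5.1. The Cross Terms

Let $w_i={:}g_i^{\otimes2d}{:}$, a centered tensor with covariance $(2d)!\,n^{-2d}\mathsf S$. For symmetric $u,u'\in T_{2d}$, let $u*u'\in T_{2k}$ be their contraction along $k-2$ legs.

Consider the $k$-sets $A$ of legs of $u*u'$ that contain $a$ legs of $u$, where $2\le a\le k-2$. Their number is $\sum_{a=2}^{k-2}\binom ka^2=D$. Write $(u*u')_A$ for the matrix with row legs $A$, and define the symmetric matrices
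$$\mu(u,u')=\frac1D\sum_A\mathsf S\,(u*u')_A\,\mathsf S,\qquad W=\sum_{i\ne j}\mu(w_i,w_j).$$
Averaging over $A$ leaves the associated form unchanged but reduces the variance. This is the source of the exponential growth of $\rho_d$.

**Proposition 9.** *We have $\|W\|_{\rm op}\prec1$ and $\|W-\mathbb E_jW\|_{\rm op}\prec n^{-1/2}$. Moreover,*
$$\mathbb E\big(\|\Pi W\Pi\|_{\rm op}-\rho/\rho_d\big)_+\to0.$$

*Proof.* The tensor $\sum_{i\ne j}w_i*w_j$ is $O(n^{k/2})$ times a diagram with two vertices. For our splits, a vertex of one color has at least two attached legs of the other color. If both vertices have the same single color, then $k$ blocks contain both colors. If they have opposite single colors, then at least $4+(k-2)$ blocks do. Lemma 6 now gives the first two claims.

Next we show that
$$\Pi\,\mathbb E\mu(w_1,w_2)^2\,\Pi=(1+o(1))\frac{k!\,(k-2)!}{D\,n^{2d}}\,\Pi.\tag{2}$$
Expand $\mathbb E\,\Pi(w_1*w_2)_A\,\tau\,(w_1*w_2)_{A'}^T\Pi$, where $\tau$ is a permutation from the middle factor $\mathsf S$. Each term matches the two copies of $w_1$, and the two copies of $w_2$, by $4d$ lines in total. It vanishes if it joins two row legs of the same factor. Otherwise it equals $n^{-4d+\#\text{loops}}\,\Pi$.

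The row legs use at least $k$ lines. At most $k$ loops consist of a single line, since such a loop passes through a column leg. Hence there are at most $k+(4d-2k)/2=2d$ loops.

Equality holds precisely when row legs are matched with row legs, column legs are matched according to $\tau$, and the contracted legs of $w_1$ and $w_2$ are matched by the same permutation. This requires $A$ and $A'$ to have the same $a$. It then holds for a fraction $\binom ka^{-1}$ of the $\tau$, each with $a!(k-a)!(k-2)!$ matchings. Summing over the $\binom ka^4$ pairs $(A,A')$ and over $a$, and dividing by $D^2$, gives (2).

For $\mathcal I\subseteq[r]$, put
$$u'=\sum_{j\notin\mathcal I}w_j,\qquad X=\sum_{i\in\mathcal I}\Pi\mu(w_i,u')\Pi.$$
Then $\Pi W\Pi$ is four times the average of $X$ over $\mathcal I$. Since $|\mathcal I||\mathcal I^c|\le r^2/4$, equation (2) yields
$$\|\mathbb EX^2\|_{\rm op}\le(1+o(1))\frac{\rho^2k}{4dD}=(1+o(1))\Big(\frac{\rho}{8\rho_d}\Big)^2.\tag{3}$$

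Let $u'_{(a)}$ be $u'$ written as an $n^{2d-a}\times n^a$ matrix. Lemma 6 gives $\|u'_{(a)}\|_{\rm op}^2\prec n^{d-a}$ for $a\le d$. Given $u'$, the matrix $X$ is a sum of independent centered terms. Its parameters in (T3) satisfy
$$\kappa^2\le Crn^{-2d}\|u'_{(k-2)}\|_{\rm op}^2\prec n^{1-d},\qquad\bar R\prec n^{-1/2},$$
where the second bound is obtained as for $W-\mathbb E_jW$.

Write $\mathbb E[X^2\mid u']=Y^TY$. Here $Y$ stacks the matrices $\eta\,\Pi\mu(\mathsf S\mathbf e,u')\Pi$ over the standard basis $\mathbf e$ of $T_{2d}$, with $\eta^2=|\mathcal I|(2d)!\,n^{-2d}=O(n^{-d})$. Before projections, the stack for one split is $\operatorname{vec}(I_{n^a})\otimes I_{n^{k-a}}\otimes u'_{(a)}$. Thus $Y$ is an average of matrices
$$\eta\,n^{a/2}\,C_1\big(I_{n^{k-a}}\otimes u'_{(a)}\big)C_2,\qquad a\le d-1,$$
with deterministic $C_1,C_2$ of operator norm at most one. In particular $\|Y\|_{\rm op}\prec1$. Viewed as an independent sum over $j\notin\mathcal I$, the matrix $Y$ has parameters
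$$\bar R\prec n^{-1/2},\qquad\kappa^2=O(n^{1-d}),\qquad\sigma_2^2=O(n^{-2}),\qquad\sigma_1^2=\|\mathbb EX^2\|_{\rm op}.$$

Apply (T3) to $Y$, and then conditionally to $X$. Using (3), we obtain, uniformly in $\mathcal I$,
$$\mathbb E\big(\|Y\|_{\rm op}-\rho/(8\rho_d)\big)_+\to0,\qquad\mathbb E\big(\|X\|_{\rm op}-2\|Y\|_{\rm op}\big)_+\to0.$$
Averaging over $\mathcal I$ completes the proof. ∎

### 5.2. Correcting an Approximate Certificate

Let $\Delta$ be a symmetric matrix on $T_{k-2}$, let $B=PB$ be a matrix from $T_{k-2}$ to $T_k$, and let $G=PGP$ be symmetric. Define
$$\Psi(\Delta,B,G)=\langle J,\Delta J\rangle+\langle x^{\otimes k},BJ\rangle+q_G.$$
For a form $e$, let $\operatorname{val}(e)$ and $\operatorname{grad}(e)$ be the root mean squares over $i$ of $e(g_i)$ and $|\nabla^\perp e(g_i)|$.

We first record some estimates for $J$. Its second summand corresponds to the matrix $N=\sum_i\zeta_i\phi_i(g_i^{\otimes(k-2)})^T$, and $\|N\|\prec\sqrt r/n$. For $V=[g_i^{\otimes(k-2)}]$, Hölder's inequality gives
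$$\|V^T\Delta V\|\le\|\Delta\|_{\rm op}\|V^TV\|\prec\sqrt{rn}\,\|\Delta\|_{\rm op}.$$
Multiplication by $\omega$ increases norms by at most a factor $\sqrt n$. Expanding the square therefore gives
$$\|\langle J,\Delta J\rangle-\omega^2q_\Delta\|\prec\sqrt{r/n}\,\|\Delta\|_{\rm op}.\tag{4}$$
At $g_i$, the form $\langle J,\Delta J\rangle$ has value $s_i^2q_\Delta(g_i)$ and tangential gradient
$$s_i|g_i|^2\nabla^\perp q_\Delta(g_i)+2s_i\sum_l\zeta_l(V^T\Delta V)_{il}\nabla^\perp\phi_l(g_i).$$
Lemma 3(d) then gives
$$\operatorname{grad}\langle J,\Delta J\rangle\prec\operatorname{grad}(q_\Delta)+n^{-1}\|\Delta\|_{\rm op}.\tag{5}$$

Call a tensor in $T_{2k}$ *regular* if, up to $O_\prec(\sqrt{r/n})$, it is a combination of spread or pointed diagrams of excess zero with coefficients $\prec\sqrt r$. Permuting legs preserves regularity, so $q_X$ is regular whenever $X$ is.

**Proposition 10.** *With probability tending to one, $\Psi$ maps onto $\mathcal F_{2k}$. Let $e\in\mathcal F_{2k}$ be $\chi$-tame with $\|e\|\prec n^{(d-\chi)/2}$, and assume one of the following:*

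(A) *$\chi=0$, $e$ is regular, $\operatorname{val}(e)\prec n^{-1}$ and $\operatorname{grad}(e)\prec n^{-3/4}$;*

(B) *$\chi\ge1$, $\operatorname{val}(e)\prec n^{-\chi-1/2}$ and $\operatorname{grad}(e)\prec n^{-\chi}$.*

*Then, with probability tending to one, $e=\Psi(\Delta,B,G)$, where*
$$\|\Delta\|_{\rm op}\prec n^{-1/2},\qquad\|B\|_{\rm op}\prec n^{-1/4},\qquad\|G\|_{\rm op}\prec n^{-1/2}.$$

*Proof.* Fix a large $K$. We subtract boundedly many elements of the range of $\Psi$ from $e$. The remainder stays $\chi$-tame throughout.

*Step 1: values.* Since $2k-4\ge k$, we may define
$$u=\sum_is_i^{-2}e(g_i)\,\phi_i^{2k-4},\qquad\text{so that }\|u\|\prec\sqrt r\operatorname{val}(e).$$
Flatten each diagram of $u$ admissibly, flatten the approximation error by any balanced split, and take the symmetric part of the sum. By Corollary 7, the resulting matrix $\Delta$ has $q_\Delta=u$, and its operator norm is $\prec n^{-1/2}$ in case (A) and $\prec n^{-\chi/2}$ in case (B).

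Subtract $\langle J,\Delta J\rangle$ from $e$. Now $e(g_i)=0$ for all $i$. By (4) and $\|\omega^2u\|\le n\|u\|$, the bound on $\|e\|$ persists. In case (A) regularity also persists, because the diagrams of $\omega^2u$ have two-leg blocks.

Since $u$ is harmonic and $2k-5\ge d$, Lemma 3(a) gives $\operatorname{grad}(u)\prec\|u\|/\sqrt r$. By (5) we now have $\operatorname{grad}(e)\prec\delta$, where $\delta=n^{-3/4}$ in case (A) and $\delta=n^{-(\chi+1)/2}$ in case (B).

*Step 2: gradients.* By Euler's identity, $\beta_i=s_i^{-1}\nabla e(g_i)$ is orthogonal to $g_i$. Put
$$B_0=\sum_i\beta_i\otimes\phi_i^{2d-1}\in T_{2d},\qquad B=P_{\{1,\dots,k\}}B_0,$$
with the first $k$ legs as rows. Then $\|B_0\|\prec\delta\sqrt r$. In this step, $\approx$ means equality up to $O_\prec(\delta\sqrt{r/n})$.

The projection $E_{\{2,\dots,2d\}}$ fixes $B_0$. By Lemma 8(b), up to $\approx$ we may keep only the diagrams in which the legs $2,\dots,2d$ are concentrated. These have no two-leg block, so $\Pi B_0\approx\mathsf SB_0$ on all $2d$ legs. Lemma 3(c) now gives
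$$H_{2d}^TB_0\approx[g_j^{\otimes2d}]^TB_0=(\langle\beta_j,g_j\rangle)_j=0.$$
By Lemma 8(b), we may thus also discard the diagrams in which all legs are concentrated. In those that remain, leg $1$ is not attached to the vertex of the other legs. Lemma 8 yields
$$(\mathsf S_A-P_A)B_0\approx0\qquad\text{whenever }1\in A\text{ and }|A|\ge k.\tag{6}$$

The form $\langle x^{\otimes k},BJ\rangle$ vanishes at $g_j$. Its gradient there is $s_j$ times the contraction of $kB$ with $g_j$ on the legs $2,\dots,2d$. By (6), $kB\approx\sum_{t\le k}(1\,t)B_0$, where $(1\,t)$ exchanges two legs. The term $t=1$ contracts to exactly $\beta_j$. Each other term is a contraction of $B_0$ with $g_j^{\otimes(2d-1)}$ on a set $A$ containing $1$. This contraction annihilates the range of $P_A$. So these terms, as vectors indexed by $j$, are $\approx0$ by (6) and Lemma 3(c).

Subtracting $\langle x^{\otimes k},BJ\rangle=\omega q_B+q_{BN^T}$ therefore replaces $\delta$ by $\delta n^{-1/2}$.

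To bound $B$, write $B_0=\sum_i\beta_i'\otimes v_i^{2d-1}$. The $\beta_i'$ are identically distributed, are approximable to any order by polynomials of bounded degree, and satisfy $\sum_i|\beta_i'|^2\prec r\delta^2$. Hence $|\beta_i'|\prec\delta$. By (1), as an $n^d\times n^{d-1}$ matrix,
$$v_i^{2d-1}=\sum_{l=0}^{d-1}O(n^{-l})\,|g_i|^{2l}\,\Pi\big(I^{\otimes l}\otimes v_i^{d-l}(v_i^{d-1-l})^T\big)\Pi,$$
with deterministic coefficients. The Schur product theorem gives $\|[\beta_i'\otimes y_i]\|_{\rm op}\le\max_i|\beta_i'|\,\|[y_i]\|_{\rm op}$ for any vectors $y_i$. So Lemma 3(a) yields
$$\|B\|_{\rm op}\prec\delta\sum_ln^{-l}\|H_{d-l}\|_{\rm op}\|H_{d-1-l}\|_{\rm op}\prec\delta\sqrt n\le n^{-1/4}.$$

We also have $\|\omega q_B\|\prec\delta\sqrt{rn}$ and $\|BN^T\|\prec\delta\sqrt{r/n}$, and the diagrams of $\omega q_B$ are spread. The bound on $\|e\|$ persists, as does regularity in case (A). Repeat this step until $\sqrt r\operatorname{grad}(e)\prec n^{-K-1}$.

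*Step 3: the remainder.* Suppose $\|e\|\prec y$ with $y\ge n^{-K}$. For every set $A$ of $2k-1$ legs, the gradient bound and Lemma 3(b),(c) give $\|E_Ae\|\prec yn^{-1/2}$. By Lemmas 8 and 5, the pointed diagrams of $e$ have coefficients $\prec yn^{-1/2}$.

Flatten every other diagram as in Corollary 7, with neither side concentrated. A two-leg block is a trail, so it meets both sides. Let $G'$ be the symmetric part of the sum, and put $G=PG'P$. By Lemma 8, $\|\mathsf SG'\mathsf S-G\|\prec yn^{-1/2}$. Subtracting $q_G$ thus replaces $y$ by $yn^{-1/2}$, and it changes no value or gradient at the $g_i$. Repeat until $\|e\|\prec n^{-K}$.

Corollary 7 gives
$$\|G\|_{\rm op}\prec y\big(r^{-1/2}+n^{-(k-\chi)/2}\big).$$
This is $\prec n^{-1/2}$ in every round except the first round of case (A). In that round we use regularity. The spread diagrams contribute $\prec\sqrt r\,n^{-k/2}$, and the others contribute $\prec\sqrt{r/n}\,r^{-1/2}$. Both are $O(n^{-1/2})$.

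*Step 4: exact equality.* Apply Steps 1–3, with $K=1$, to the tensor-valued form $x^{\otimes2k}$. It is $0$-polynomial, with $2k$ additional legs on which no operation acts.

Here we need no small operator norms, so we bound operator norms by Frobenius norms and use any balanced split in Step 1. In Step 3, replace the trails by any pairing of the active legs that includes the two-leg blocks among them. The exchange argument of Corollary 7 still applies. Lemmas 5 and 8 allow additional legs, so each repetition still gains a factor $n^{-1/2}$.

We obtain a linear map $\Xi$ on $\mathcal F_{2k}$ with $\|\Xi\|\prec n^C$ and $\|\Psi\Xi-\mathrm{id}\|\prec n^{-1}$, where $C$ depends only on $d$. Hence $\Psi$ has a right inverse of operator norm $\prec n^C$. For the given form $e$, take $K=C+1$ and apply this inverse to the last remainder. ∎

### 5.3. Proof of Theorem 2

*The objective.* For $\tau\in\mathfrak S_k$, let $\Theta_\tau$ be the diagonal projection of $T_k$ onto the indices that are constant on the cycles of $\tau$. The expansion of a complete symmetric polynomial in power sums gives $\theta=\sum_\tau q_{\Theta_\tau}$. The identity permutation contributes $\omega^k$.

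Suppose $\tau$ has $k-\chi$ cycles, with $\chi\ge1$. Then $\Theta_\tau$ is $n^{(k-\chi)/2}$ times a diagram of excess $\chi$ without vertices. For fixed $j$,
$$\sum_ag_{ia}^{2j}=(2j-1)!!\,n^{1-j}\big(1+O_\prec(n^{-1/2})\big),$$
and the gradient of $\sum_ax_a^{2j}$ at $g_i$ has norm $\prec n^{1-j}$. So $q_{\Theta_\tau}(g_i)=c_\tau(1+O_\prec(n^{-1/2}))$ for a deterministic $c_\tau\asymp n^{-\chi}$. These estimates and Lemma 8 show that
$$e_\tau=q_{\Theta_\tau}-q_{P\Theta_\tau P}-c_\tau\omega^k$$
satisfies the hypotheses of Proposition 10 in case (B).

Put $c=1+\sum_{\tau\ne1}c_\tau$ and $\varepsilon=n^{-1/4}$, and define
$$e_0=(c-\varepsilon)\big(\omega^k-\|J\|^2\big)+\varepsilon\big(\omega^k-\|F\|^2-q_{P-PWP}\big).$$
Then
$$\theta=(c-\varepsilon)\|J\|^2+\varepsilon\|F\|^2+\varepsilon q_{P-PWP}+\sum_{\tau\ne1}q_{P\Theta_\tau P}+e_0+\sum_{\tau\ne1}e_\tau.\tag{7}$$
We check that the $0$-tame form $e_0$ satisfies (A).

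*Values and gradients.* Both $\|J(g_i)\|^2$ and $\|F(g_i)\|^2$ equal $|g_i|^{2k}+O_\prec(n^{-1})$. Hence $\operatorname{val}(e_0)\prec n^{-1}$. By (5), $\operatorname{grad}\|J\|^2\prec n^{-1}$.

Let $\mathcal K=H_{k-2}^TH_{k-2}$. Its off-diagonal entries are $\prec n^{-(k-2)/2}$, so its rows have norm $\prec\sqrt n$. The tangential gradient of $\|F\|^2$ at $g_i$ is $2s_i$ times that of $\sum_ls_l\mathcal K_{il}\phi_l$. By Lemma 3(b), this form differs from $\sum_l\mathcal K_{il}v_l$ by an element of the span of $H_k$ of norm $\prec1$. By Lemma 3(d), the difference contributes $O_\prec(n^{-1/2})$.

Given $g_i$, the vectors $\mathcal K_{il}\nabla^\perp v_l(g_i)$ with $l\ne i$ are independent. They are centered, because harmonics of different degrees are orthogonal. Their total variance is $\prec rn^{2-k}n^{1-k}\asymp n^{1-d}$. Thus $\operatorname{grad}\|F\|^2\prec n^{-1/2}$, and $\operatorname{grad}(e_0)\prec n^{-3/4}$.

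*Regularity.* By (4), $\omega^k-\|J\|^2=O_\prec(\sqrt{r/n})$. Let $Q=\sum_{i\ne j}\mathcal K_{ij}v_iv_j^T$. The second bracket in $e_0$ equals
$$q_{\mathsf S-\Pi}+\big(q_{E+Q}-\|F\|^2\big)+q_{W-Q}-q_{W-PWP}.$$
We treat the four terms in order.

(i) The first has norm $O(\sqrt{r/n})$, by the rank bound on $\mathsf S-\Pi$.

(ii) The second is $q_X$ for a $0$-tame matrix $X=EXE$. Lemma 3(b) and $\|\mathcal K\|\prec\sqrt{rn}$ give $\|X\|\prec\sqrt r$. Every such matrix is regular. Indeed, by Lemma 8(b) we may keep only diagrams whose row legs and column legs are each concentrated, and these are spread or pointed.

(iii) View $w_i$ as an $n^k\times n^{k-2}$ matrix, and let $w_i'=v_i(v_i^{k-2})^T$. The third term is the form of
$$\sum_{i\ne j}\big(w_iw_j^T-w_i'w_j'^T\big).$$
Both $w_i$ and $w_i'$ are centered, and $\mathbb E\|w_i-w_i'\|^2=O(n^{-1})$. The matrices $\mathbb Ew_i^Tw_i$ and $\mathbb Ew_i'^Tw_i'$ have operator norm $O(n^{2-k})$. The mean squared norm of the sum is therefore $O(r^2n^{1-k})=O(r)$. By centering, its diagrams have exactly two vertices. Every such diagram of excess zero is spread or pointed.

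(iv) Proposition 9, Lemma 3(b) and the rank bound on $\mathsf S-\Pi$ give, up to $O_\prec(\sqrt{r/n})$,
$$W-PWP=WE+EW-EWE,\qquad WE=\sum_j(\mathbb E_jW)v_jv_j^T.$$
These matrices have norm $\prec\sqrt r$. The matrix $EWE$ is regular as in (ii). In $(\mathbb E_jW)v_jv_j^T$, the two vertices of $\mathbb E_jW$ have labels different from $j$, so they undergo no Wick contraction. Each keeps at least two attached row legs. Hence all diagrams of the last sum are spread.

Thus $e_0$ is regular, and in particular $\|e_0\|\prec\sqrt r$.

*Positivity.* Apply Proposition 10 to $e_0$ and to each $e_\tau$, and let $(\Delta,B,G)$ be the sum of the solutions. Equation (7) becomes a quadratic expression for $\theta$ in the coordinates of $F$, the coordinates of $J$, and an orthonormal basis of the range of $P$. Its matrix is
$$\varepsilon I\ \oplus\ \begin{pmatrix}(c-\varepsilon)I+\Delta&B^T/2\\ B/2&\varepsilon(P-PWP)+\sum_{\tau\ne1}P\Theta_\tau P+G\end{pmatrix}.$$
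With probability tending to one, the upper left block is at least $I/2$. By Proposition 9, the lower right block is at least $\frac12(1-\rho/\rho_d)n^{-1/4}P$. Since $\|B\|_{\rm op}^2\prec n^{-1/2}$, the Schur complement is positive definite. Since $\Psi$ is onto, the products of these forms span $\mathcal F_{2k}$. Proposition 4 completes the proof. ∎

**Corollary 11.** *Under the hypotheses of Theorem 2, with probability tending to one, the points and weights are recovered from $p$ by at most two trace minimizations followed by linear algebra. One minimization suffices if $r\le\binom{n+d}d$.*

*Proof.* Solving $(\mathcal P)$ gives $M_{d+1}$. If $r\le\binom{n+d}d$, then almost surely $M_d$ and $M_{d+1}$ both have rank $r$. The points and weights can be read from this flat extension [2, 3].

In general, $r\le\binom{n+d+1}{d+1}$ for large $n$. Since $\rho_{d+1}>1$, Theorem 2 applies with $d+1$ in place of $d$. A second minimization therefore gives $M_{d+2}$, which is almost surely a flat extension of $M_{d+1}$. ∎

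## 6. Cases When Generic Optimality Fails

We now allow arbitrary positive integers $n,d,r$, and keep the notation $k=d+1$. The sufficiency of (S) for optimality is due to [1]. We prove the converse, and also record uniqueness.

**Theorem 12.** *If (S) holds for $r$ generic points, then $(\mathcal P)$ is exact for generic points. Otherwise there is a nonempty Euclidean open set of configurations on which $M_{d+1}$ is not optimal for any positive weights. The second alternative holds whenever*
$$r>\binom{n+d}d-\binom{n+2d}d\Big/\binom{2d+1}d.\tag{8}$$

*Proof.* Let $I_m\subseteq R_m$ consist of the polynomials vanishing at the points. Let $\mathcal O$ be the Zariski open set on which $I_d$, $I_k$ and $\langle h_1,\dots,h_t\rangle_{2d+1}$ have their generic dimensions. It is invariant under invertible affine maps.

Suppose (S) holds on $\mathcal O$. Then $I_d\ne0$, so the points impose independent conditions on $R_d$. A feasible $L$ vanishes on the squares of elements of $I_d$, hence on $I_dR_k$. By (S), $\ell=L-L_0$ vanishes on $R_{2d+1}$. Every $f\in\mathcal F_k$ is the top part of some $u\in I_k$, so $\ell(f^2)=L(u^2)\ge0$. Thus $\ell(\theta)\ge0$, with equality only if $\ell=0$.

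Suppose instead that (S) fails on $\mathcal O$, and fix a configuration in $\mathcal O$. Choose a nonzero functional $\ell$ on $\mathcal F_{2d+1}$ that annihilates $\langle h_1,\dots,h_t\rangle_{2d+1}$. Extend it by zero on $R_{2d}$, and by a large multiple of the Gaussian expectation on $\mathcal F_{2k}$. Since $I_k/I_d$ embeds in $\mathcal F_k$, we obtain
$$\ell(R_{2d})=0,\qquad\ell(I_dR_k)=0,\qquad\ell(u^2)>0\ \text{ for }u\in I_k\setminus I_d.\tag{9}$$
On $R_k/I_d$, the quadratic form of $L_0$ is positive semidefinite with kernel $I_k/I_d$. So (9) makes $L_0+\eta\ell$ feasible for small $\eta>0$, whatever the weights.

For an invertible affine map $T$, the functional $f\mapsto\ell(f\circ T)$ satisfies (9) for the points $Tz_i$. Taking $Tx=Ax+\xi b$ gives
$$\ell(\theta\circ T)=\ell(\theta\circ A)+\xi\,\ell\big((\partial_b\theta)\circ A\big).$$
The space $\mathcal F_{2d+1}$ is irreducible under $GL_n(\mathbb R)$. We can therefore choose $A$ and $b$ so that the coefficient of $\xi$ is nonzero, and then choose $\xi$ so that the sum is negative. For the transformed points, $M_{d+1}$ is not optimal.

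On $\mathcal O$, the spaces $I_d$ and $I_k$ and the solution space of the equalities in (9) vary continuously. The strict inequalities thus persist on a neighborhood.

Finally, (S) requires $t\binom{n+d}{d+1}\ge\binom{n+2d}{2d+1}$, where generically $t=\max\{0,\binom{n+d}d-r\}$. This fails under (8). ∎

## 7. Uncertain Cases

Skau and Szanto exhibit both optimal and nonoptimal configurations for $(n,d,r)=(2,3,9)$. Theorems 2 and 12 show that this behavior is widespread. Fix $d\ge3$ and $\rho<\rho_d$. For large $n$, both outcomes occur on sets of positive measure throughout the range
$$1-\binom{2d+1}d^{-1}<\frac r{\binom{n+d}d}\le\rho.$$
For uniform points in the ball, however, the probability of failure tends to zero.

### 7.1. Future Work

We do not claim that $\rho_d$ is the sharp constant, and we give no explicit lower bound on $n$. The case $d=2$ is not covered, since both the definition of $W$ and the interpolation in Step 1 need $k\ge4$. The proof also uses that the radii of the points are $1+O_\prec(n^{-1})$. Gaussian points, whose radii fluctuate more, would need a different argument.

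## 8. Conclusion

The subresultant condition characterizes the triples for which trace minimization is generically exact, and this range ends a fixed fraction below the size of the catalecticant. For random points in the ball and every even order at least six, the same program remains exact beyond that size, by a factor exponential in the order.

## References

1. E. Skau, A. Szanto, *Gramian tensor decomposition via semidefinite programming*, arXiv:1708.02659.
2. R. Curto, L. Fialkow, *Solution of the truncated complex moment problem for flat data*, Mem. Amer. Math. Soc. 119 (1996).
3. J. Brachat, P. Comon, B. Mourrain, E. Tsigaridas, *Symmetric tensor decomposition*, Linear Algebra Appl. 433 (2010).
4. B. Shi, J. Lindberg, J. Kileel, *Efficient tensor decomposition via moment matrix extension*, arXiv:2506.22564.
5. F. Gesmundo, L. Kayser, S. Telen, *Hilbert functions of chopped ideals*, arXiv:2307.02560.
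6. N. Johnston, B. Lovitz, A. Vijayaraghavan, *Computing linear sections of varieties: quantum entanglement, tensor decompositions and beyond*, arXiv:2212.03851.
7. S. Kang, H. Yang, *Simplicial regularizability of the pseudo-moment cone and Carathéodory-type atomic decomposition of moment matrices*, arXiv:2605.06854.
8. R. Ge, T. Ma, *Decomposing overcomplete 3rd order tensors using sum-of-squares algorithms*, APPROX/RANDOM 2015.
9. S. Hopkins, T. Schramm, J. Shi, D. Steurer, *Fast spectral algorithms from sum-of-squares proofs: tensor decomposition and planted sparse vectors*, STOC 2016.
10. T. Ma, J. Shi, D. Steurer, *Polynomial-time tensor decompositions with sum-of-squares*, arXiv:1610.01980.
11. *Tensor decomposition beyond the spectral threshold*, arXiv:2612.07768.
12. A. Potechin, D. Steurer, *Exact tensor completion with sum-of-squares*, COLT 2017.
13. B. Kivva, A. Potechin, *Exact nuclear norm, completion and decomposition for random overcomplete tensors via degree-4 SOS*, arXiv:2011.09416.
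14. K. Ahn, D. Medarametla, A. Potechin, *Graph matrices: norm bounds and applications*, arXiv:1604.03423.
15. A. Bandeira, K. Lucca, P. Nizić-Nikolac, R. van Handel, *Matrix chaos inequalities and chaos of combinatorial type*, arXiv:2412.18468.
16. C. Jones, A. Potechin, *Almost-orthogonal bases for inner product polynomials*, ITCS 2022.
17. A. Bandeira, M. Boedihardjo, R. van Handel, *Matrix concentration inequalities and free probability*, Invent. Math. 234 (2023); arXiv:2108.06312.
18. T. Brailovskaya, R. van Handel, *Universality and sharp matrix concentration inequalities*, Geom. Funct. Anal. 34 (2024); arXiv:2201.05142.
19. S. Janson, *Gaussian Hilbert Spaces*, Cambridge University Press, 1997.
20. J. Tropp, *An introduction to matrix concentration inequalities*, Found. Trends Mach. Learn. 8 (2015).
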